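\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf The Limits of Sparse Additive Preprocessing:\\ Rank, Fill, and Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
Additive preprocessing makes an $n\times n$ matrix $A$ of nullity $k$ nonsingular by adding a random matrix $P$ of rank at most $r$, chosen independently of $A$. We ask how few nonzero entries $P$ can have if it must succeed with probability at least $1/2$ on every such input.
\item
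For fixed $r\ge k$ the answer is $\Theta(n^{1+1/L})$, where $L=\lfloor r/k\rfloor$. For all $k$ and $L$ with $r=kL\le n/200$, it is $n(n/k)^{1/L}$ up to a factor of $O(L\log^2(2r))$.
\item
Let $k$ and $L$ be fixed, and let the nonzero singular values of $A$ lie in $[\sigma,1]$. Our preprocessor has rank at most $kL$ and $O(n^{1+1/L})$ nonzero entries, and it yields condition number $O(n\sigma^{-L})$ with probability at least $0.9$.
\item
For $L\ge2$ and large $n$ we prove that this exponent is optimal. Every input-independent preprocessor of that rank and sparsity yields condition number $\Omega(\sigma^{-L})$ on some input, with probability at least $0.9$.
\item
With polylogarithmic rank and $n\log^{O(1)}n$ nonzero entries, the exponent of $1/\sigma$ must be $\Omega(\log n/\log\log n)$, and this order is attained. Gaussian augmentation, in contrast, has exponent 1 and adds only $nk$ entries.
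\end{itemize}
\end{abstract}

\paragraph{\bf Math. Subject Classification:} 65F35, 65F50, 15A12, 60B20

\paragraph{\bf Key Words:} Additive preprocessing; Augmentation; Sparse preprocessors; Condition number; Lower bounds

\section{Introduction}

\subsection{Sparse additive preprocessing: outline}

Let an $n\times n$ matrix $A$ have nullity $k$, and let its nonzero singular values lie in $[\sigma,1]$. Pan and Zhao \cite{PZ14} analyze two ways of restoring full rank without looking at $A$. {\em Augmentation} appends $k$ Gaussian columns. {\em Additive preprocessing} forms $C=A+UV^T$ for Gaussian $n\times k$ matrices $U$ and $V$. Both are likely to yield condition number $n^{O(1)}/\sigma$ \cite[Theorem 4.1 and Corollary 5.3]{PZ14}.

Pan and Zhao propose to replace the Gaussian matrices by sparse ones. Their duality argument supports this for an average input. They point out that a sparse preprocessor need not be {\em universal}, that is, need not work for every input, and they advise weighing universality against sparsity \cite[Sections 6.3 and 6.6]{PZ14}.

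We quantify this conflict for additive preprocessing. Our measure is the {\em fill}, the number of nonzero entries of $P=UV^T$. It is the price of assembling $C$ from a sparse input, say for a sparse factorization. Gaussian additive preprocessing has fill $n^2$. Even the very sparse rank-$r$ preprocessors tested in \cite[Section 7.2]{PZ14} have fill about $n^2/(4r)$.

Either requirement on $P$ is easy to meet alone, since $UV^T$ has low rank and $2I$ has low fill. The difficulty is to have both.

\subsection{The trade-off between rank, fill, and conditioning}

Our first result is that a universal preprocessor of low rank can be sparse. For nullity 1, it is enough to add two random blocks of rank 1, of sizes about $n\times\sqrt n$ and $\sqrt n\times n$. In general we add $L$ blocks of rank $k$, whose shapes vary geometrically from tall to wide. For fixed $k$ and $L$, the sum has fill $O(n^{1+1/L})$ and is likely to yield condition number $O(n\sigma^{-L})$ (Theorem \ref{thupper}).

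We then show how little this can be improved. The following bounds hold for every distribution of $P$ that is independent of the input, whatever its structure and scaling.

\begin{itemize}
\item
{\em Fill.} For fixed $r\ge k$, universality requires fill $\Omega(n^{1+1/\lfloor r/k\rfloor})$. Thus the optimal exponent drops exactly when the rank reaches a multiple of the nullity. Fill $O(n)$ requires rank $n^{\Omega(1)}$ (Theorem \ref{thfill}).
\item
{\em Conditioning at the optimal fill.} Fix $k$ and $L\ge2$, and let $n$ be large. Rank $kL$ and fill $O(n^{1+1/L})$ force condition number $\Omega(\sigma^{-L})$ on some input (Theorem \ref{thsharp}).
\item
{\em Conditioning at larger rank.} For fixed $L\ge4$ and the same fill, rank $n^{o(1)}$ cannot bring the exponent of $1/\sigma$ below $\lfloor L/2\rfloor$. Polylogarithmic rank and nearly linear fill force the exponent $\Omega(\log n/\log\log n)$ (Corollary \ref{coreg}).
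\end{itemize}

The hard inputs have at most one nonzero entry in each row and column. Pan and Zhao favor augmentation over additive preprocessing on the basis of upper bounds and tests. For sparse preprocessing, our lower bounds prove a separation between the two.

The bounds concern the assembled matrix $C$. They do not restrict the cost of methods that keep $U$ and $V$ in factored form.

\subsection{Some related works}

Low-rank random perturbations are studied in \cite{PIMR10}, \cite{PZ14}, \cite{SGG14}, and \cite{SS20}, where the guarantees for an arbitrary input concern dense products $UV^T$. Sparse perturbations of an arbitrary matrix are analyzed in \cite{TV08}, with $n^{1+\epsilon}$ entries, and in \cite{SSZ24}, with $O(n\log^6n)$ entries. The paper \cite{CDDR26} attains condition number $O(n)$ with a dense perturbation stored in linear space. These three works do not restrict the rank. Work on sparse sketches, such as \cite{B26}, concerns a single factor $U$. We know of no earlier nontrivial bounds on the fill of a universal preprocessor of low rank.

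We borrow several tools. Fractional moments of Schur complements and averaging over one diagonal entry come from the theory of localization \cite{AM93}. We also use bases of maximal volume \cite{GT01}, a symmetry argument in the style of the sampling lemma of \cite{GW01}, and the negative second moment identity of \cite{TVK10}.

\subsection{Organization of the paper}

Part I (Section \ref{scons}) constructs and analyzes our preprocessors. Part II proves the lower bounds on the fill (Section \ref{sfill}) and on the condition number (Section \ref{scond}). Part III (Section \ref{sconc}) lists the remaining gaps. The Appendix contains three auxiliary lemmas.

\subsection{Some basic definitions}

All matrices are real, and $1\le k<n$. A {\em Gaussian} matrix has independent standard normal entries. We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $\sigma_j(M)$ for the $j$th largest singular value, and $M^+$ for the pseudo-inverse. $M[R,J]$ is the submatrix with row set $R$ and column set $J$. We let $\kappa(C)=\|C\|\,\|C^{-1}\|$, with $\kappa(C)=\infty$ for singular $C$. The letter $c$ denotes positive absolute constants.

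\begin{definition}
An {\em $(r,m)$-preprocessor} is a random $n\times n$ matrix $P$ that always has rank at most $r$ and at most $m$ nonzero entries. Its distribution may depend on $n$, $k$, and $\sigma$, but not otherwise on the input. It is {\em $k$-universal} if, for every $n\times n$ matrix $A$ of nullity $k$, the matrix $C=A+P$ is nonsingular with probability at least $1/2$.
\end{definition}

\begin{definition}
For $0<\sigma\le1$, the class $\mathcal A(k,\sigma)$ consists of the $n\times n$ matrices $A$ such that $\|A\|\le1$, $\sigma_{n-k}(A)\ge\sigma$, and $\sigma_{n-k+1}(A)\le\sigma/\sqrt n$.
\end{definition}

\bigskip
{\Large\bf\em PART I: Sparse Preprocessors of Low Rank}

\section{Layered Additive Preprocessing}\label{scons}

\subsection{The construction}

\begin{algorithm}\label{alg}{\bf A layered preprocessor.}
\begin{description}
\item[{\sc Input:}] Positive integers $n$, $k$, $L$, and a real $\lambda$ such that $16k\le\lambda\le n$.
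\item[{\sc Output:}] An $n\times n$ matrix $P$ of rank at most $r=kL$.
\item[{\sc Computations:}] All random choices are independent.
\begin{enumerate}
\item Set $\theta=(\lambda/n)^{1/L}$, $p_\ell=\theta^{\ell-1}$, and $q_\ell=\theta^{L-\ell}$ for $\ell=1,\dots,L$.
\item Form sets $R_\ell$ and $J_\ell$ by including each of the indices $1,\dots,n$ with probability $p_\ell$ and $q_\ell$, respectively.
\item Take a Gaussian $n\times k$ matrix, set its rows outside $R_\ell$ to zero, and divide it by $\sqrt{p_\ell}$. Call the result $U_\ell$. Define $V_\ell$ likewise from $J_\ell$ and $q_\ell$.
\item Output $P=UV^T/\sqrt n$ for $U=(U_1~|~\dots~|~U_L)$ and $V=(V_1~|~\dots~|~V_L)$.
\end{enumerate}
\end{description}
\end{algorithm}

The blocks $U_1$ and $V_L$ are dense Gaussian matrices. All entries of $U$ and $V$ are uncorrelated and have mean 0 and variance 1. Moreover
\begin{equation}\label{eqpq}
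p_\ell q_\ell n^2=\lambda n(n/\lambda)^{1/L},\qquad p_{\ell+1}q_\ell=\lambda/n .
\end{equation}
The first equation gives the expected fill of a layer $U_\ell V_\ell^T$. The second ensures that the input links each layer to the next.

\subsection{Restoring full rank}

If we only need nonsingularity, then we can make the layers sparser still.

\begin{theorem}\label{thrank}
If $r=kL\le n/200$, then there is a $k$-universal $(r,m)$-preprocessor with $m=cL\ln^2(2r)\,n(n/k)^{1/L}$.
\end{theorem}

\begin{proof}
Apply Algorithm \ref{alg} with $\lambda=32(k+\ln(32L))\le144r$. Retain each entry of $U$ and $V$ independently with probability $\eta=\min\{1,4\ln(16r)/k\}$, and set the others to zero. By (\ref{eqpq}), the expected fill is at most $Lk\eta^2\lambda n(n/\lambda)^{1/L}$, and here $k\eta^2\lambda\le c\ln^2(2r)$. Replace $P$ by zero if its fill exceeds four times this bound. This happens with probability at most $1/4$.

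Fix $A$ of nullity $k$. Delete a set $R_1'$ of $k$ rows and a set $J_L'$ of $k$ columns so that a nonsingular submatrix remains. For $\ell=1,\dots,L-1$, continue as follows. Pad the inverse of the current submatrix with zeros to an $n\times n$ matrix $M$. It has rank at least $n/2$ and is independent of $J_\ell$ and $R_{\ell+1}$. Lemma \ref{lesample}, applied to a multiple of $M$, shows that $M[J_\ell,R_{\ell+1}]$ has a nonzero minor of order $k$, except with probability $1/(16L)$. By Jacobi's identity for complementary minors, we can then delete $k$ more columns $J'_\ell\subseteq J_\ell$ and $k$ more rows $R'_{\ell+1}\subseteq R_{\ell+1}$ and keep the submatrix nonsingular.

View $\det C$ as a polynomial in the retained entries of $U$ and $V$. Its part of degree $2r$ is
$$n^{-r/2}\sum_{|R|=|J|=r}\pm\det A[R^c,J^c]\,\det U[R,:]\,\det V[J,:],$$
and no monomial occurs twice in this sum. The minor of $A$ is nonzero for $R=\bigcup R'_\ell$ and $J=\bigcup J'_\ell$. Hence $C$ is almost surely nonsingular if the retained entries contain a perfect matching in each of the $2L$ square blocks $U_\ell[R'_\ell,:]$ and $V_\ell[J'_\ell,:]$.

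This is automatic for $\eta=1$. Otherwise, a block without a perfect matching has an empty $s\times(k+1-s)$ submatrix for some $s$, by Hall's theorem. This has probability at most $2\sum_{s\ge1}(k^2e^{-\eta k/2})^s\le1/(64L)$. The total failure probability is at most $1/4+1/16+1/32<1/2$.
\end{proof}

\subsection{Estimation of the condition number}

\begin{theorem}\label{thupper}
Let $r=kL\le n/4$, $0<\delta\le1/2$, and $\lambda=32(k+L+\ln(32/\delta))\le n$. Let $P$ be the output of Algorithm \ref{alg}, replaced by zero if its fill exceeds
$$m=4L\lambda n(n/\lambda)^{1/L}.$$
Then, for every $0<\sigma\le1$ and every $A\in\mathcal A(k,\sigma)$, with probability at least $1-\delta$,
$$\kappa(A+P)\le(cr/\delta)^{5L+6}\,n\,\sigma^{-L}.$$
\end{theorem}

We first reduce the task to a matrix of order $r+k$. Write $A=A_0+X\Sigma Y^T$, where $A_0$ is the SVD truncation of rank $n-k$, and $X$ and $Y$ hold the $k$ trailing singular vectors. Set $B=\sigma A_0^+$. Then $\|B\|\le1$, $BX=O$, and $Y^TB=O$. Define
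$$N=\begin{pmatrix}X^TU&\sqrt n\,\Sigma/\sigma\\ \sigma I_r+V^TBU/\sqrt n&-V^TY\end{pmatrix}.$$
Suppose that $N$ is nonsingular. Given a vector ${\bf b}$, let
$$\begin{pmatrix}{\bf w}\\{\bf y}\end{pmatrix}=N^{-1}\begin{pmatrix}X^T{\bf b}\\V^TB{\bf b}/\sqrt n\end{pmatrix},\qquad
{\bf z}=\frac1\sigma\big(B({\bf b}-U{\bf w})+\sqrt n\,Y{\bf y}\big).$$
The two block rows of $N$ give $A{\bf z}={\bf b}-U{\bf w}$ and $V^T{\bf z}/\sqrt n={\bf w}$. Thus $C{\bf z}={\bf b}$, and so
\begin{equation}\label{eqcn}
\sigma\|C^{-1}\|\le1+(\|U\|+\sqrt n)\,\|N^{-1}\|\,(1+\|V\|/\sqrt n).
\end{equation}

Partition $N$ into $k\times k$ blocks, with the block rows and columns numbered by the {\em nodes} $0,\dots,L$. The diagonal blocks are
$$X^TU_1,\qquad V_j^TBU_{j+1}/\sqrt n\quad(0<j<L),\qquad -V_L^TY.$$
Assign $U_1$ to node 0, the pair $(V_j,U_{j+1})$ to node $j$ for $0<j<L$, and $V_L$ to node $L$. Different nodes have independent data. For a set $\Lambda$ of nodes, the principal block submatrix $N_\Lambda$ depends only on the data of $\Lambda$.

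If $j\in\Lambda$ and $N_{\Lambda\setminus j}$ is nonsingular or empty, let $Z_{\Lambda,j}$ be its $k\times k$ Schur complement in $N_\Lambda$. Write $\omega_0=\omega_L=1$ and $\omega_j=\sigma$ for $0<j<L$. The next estimate holds however ill-conditioned $N_{\Lambda\setminus j}$ may be.

\begin{lemma}\label{leschur}
Fix the data of $\Lambda\setminus j$ so that $Z=Z_{\Lambda,j}$ is defined. There is an event $\mathcal B_{\Lambda,j}$ of probability at most $2e^{-\lambda/32}$ such that
$$\mathbb E\big(\|\omega_jZ^{-1}\|^{1/2}\,{\bf 1}_{\mathcal B_{\Lambda,j}^c}\big)\le18k^2 .$$
In particular, $Z$ is almost surely nonsingular outside this event.
\end{lemma}

\begin{proof}
The matrices $M,M_1,M_2,M_3$ below depend only on the fixed data.

For $j=0$ we have $Z=FU_1+M_1$ with $F=X^T+M_2B$. Since $FX=I_k$, it holds that $\sigma_k(F)\ge1$. For $j=L$ we have $Z=-V_L^TF+M_1$ with $F=Y+BM_2$. Since $Y^TF=I_k$, again $\sigma_k(F)\ge1$. In both cases Lemma \ref{legauss} gives the bound $3k$, with $\mathcal B_{\Lambda,j}$ empty.

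Let $0<j<L$. Off the diagonal, block row $j$ is affine in $V_j^T$, and block column $j$ is affine in $U_{j+1}$. Therefore
$$Z/\sigma=V_j^TMU_{j+1}/\sqrt n+V_j^TM_1+M_2U_{j+1}+M_3,$$
where $M-A_0^+$ factors through $N_{\Lambda\setminus j}^{-1}$ and so has rank at most $r$. Hence $M$ has at least $n-k-r\ge n/2$ singular values that are at least 1. Let $\mathcal B_{\Lambda,j}$ be the event that the conclusion of Lemma \ref{lesample} fails for $M[J_j,R_{j+1}]$, and fix the two sets outside this event.

Let $G'$ and $G$ be the Gaussian matrices formed by the unscaled nonzero rows of $V_j$ and $U_{j+1}$. By (\ref{eqpq}), we have $Z/\sigma=FG+F_0$, where $F_0$ is independent of $G$, and $F$ is the sum of a fixed matrix and $G'^TM[J_j,R_{j+1}]/\sqrt\lambda$. Apply Lemma \ref{legauss} to $G$, with $\gamma=\sigma_k(F)$, and then to $G'$, with $\gamma\ge1/4$. This gives the bound $3k\cdot6k$.
\end{proof}

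\begin{proof}[Proof of Theorem \ref{thupper}]
Set $\xi_{\Lambda,j}=\max\{1,\|\omega_jZ_{\Lambda,j}^{-1}\|\}$ if $Z_{\Lambda,j}$ is defined and $\mathcal B_{\Lambda,j}$ does not occur. Otherwise set $\xi_{\Lambda,j}=0$. Define
$$h(\emptyset)=1,\qquad h(\Lambda)=\sum_{j\in\Lambda}\xi_{\Lambda,j}\,h(\Lambda\setminus j).$$
The variable $h(\Lambda)$ depends only on the data of $\Lambda$. The square root is subadditive, so Lemma \ref{leschur} and induction give
\begin{equation}\label{eqh}
\mathbb E\,h(\Lambda)^{1/2}\le|\Lambda|!\,(19k^2)^{|\Lambda|}.
\end{equation}

The union of the events $\mathcal B_{\Lambda,j}$ has probability at most $L2^{L+1}e^{-\lambda/32}\le\delta/8$. Outside it, induction shows that all the matrices $N_\Lambda$ are almost surely nonsingular. By the block inversion formula, block row $j$ of $N_\Lambda^{-1}$ has norm at most $\|Z_{\Lambda,j}^{-1}\|(1+\|N\|\,\|N_{\Lambda\setminus j}^{-1}\|)$. Sum over $j$ and use induction on $|\Lambda|\ge1$ to obtain
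\begin{equation}\label{eqn}
\|N_\Lambda^{-1}\|\le(1+\|N\|)^{|\Lambda|-1}\,h(\Lambda)\prod_{j\in\Lambda}\omega_j^{-1}.
\end{equation}
For the full set of nodes the product equals $\sigma^{1-L}$.

We have $\mathbb E\|U\|_F^2=\mathbb E\|V\|_F^2=nr$ and $\mathbb E\|N\|_F^2\le5r^2$. By Markov's inequality and (\ref{eqh}), the four bounds
$$\|U\|^2,\ \|V\|^2\le\frac{8nr}\delta,\qquad\|N\|^2\le\frac{40r^2}\delta,\qquad h(\{0,\dots,L\})\le\frac{64}{\delta^2}(38r^2)^{2L+2}$$
hold together except with probability $\delta/2$. By Chernoff's bound, all the sets $R_\ell$ and $J_\ell$ have at most twice their expected sizes, except with probability $2Le^{-\lambda/3}\le\delta/8$. In that case the fill is at most $m$, by (\ref{eqpq}). Now combine (\ref{eqcn}) and (\ref{eqn}) with $\|C\|\le1+\|U\|\,\|V\|/\sqrt n$.
\end{proof}

\bigskip
{\Large\bf\em PART II: Lower Bounds}

\section{Can We Decrease the Fill?}\label{sfill}

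\subsection{A family of hard inputs}\label{shard}

We fix the matrix $P$ and choose the input at random. A probability bound that holds for every fixed $P$ then yields, by averaging, a fixed hard input for any random $P$.

Let $\pi$ and $\chi$ be independent uniformly random permutations of $\{1,\dots,n\}$. Call an index $i$ a {\em vertex}, with row $\pi(i)$ and column $\chi(i)$. Write $K=\{1,\dots,k\}$. Take weights $a_i$ that vanish exactly for $i\in K$, and let $A$ have the entries $a_i$ at the positions $(\pi(i),\chi(i))$ and zeros elsewhere. Then $A$ has nullity $k$. Up to permutations of rows and columns, $C=A+P$ equals
$$\widetilde C=\diag(a_i)+\widetilde P,\qquad\widetilde P_{ij}=P_{\pi(i),\chi(j)}.$$
A {\em path of length $\ell\ge1$} is a sequence $i_0,\dots,i_\ell$ such that $i_0,i_\ell\in K$, the other vertices are distinct and lie outside $K$, and $\widetilde P_{i_{j-1}i_j}\ne0$ for $j=1,\dots,\ell$.

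In the next two lemmas $P$ is fixed, has rank at most $r$, and has fill at most $m$. We write $(n)_\ell=n!/(n-\ell)!$ and use the bound $(n)_\ell\ge(n/3)^\ell$ for $\ell\le n$.

\begin{lemma}\label{lepaths}
(i) If $C$ is nonsingular, then $\det\widetilde P[S,S]\ne0$ for some set $S\supseteq K$.

(ii) For any such set, $|S|\le r$, and there are $k$ paths of total length at most $|S|$, one starting at each vertex of $K$.

(iii) The expected number of paths of length $\ell$ is at most $(k^2/n)(3m/n)^\ell$.
\end{lemma}

\begin{proof}
Part (i) follows from $\det\widetilde C=\sum_S\det\widetilde P[S,S]\prod_{i\notin S}a_i$.

For part (ii), the rank bound gives $|S|\le r$. Take a nonzero term of $\det\widetilde P[S,S]$, and cut the cycles of its permutation at the vertices of $K$.

For part (iii), there are at most $k^2(n)_\ell/n$ candidate sequences. Each involves $\ell$ distinct random rows and $\ell$ distinct random columns, and so is a path with probability at most $m^\ell/(n)_\ell^2$.
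\end{proof}

\begin{lemma}\label{lecover}
For $t>0$, at most $m/t$ rows of $P$ have more than $t$ nonzero entries. The nonzero entries of all the other rows lie in at most $rt$ columns.
\end{lemma}

\begin{proof}
The first claim is clear. The other rows are spanned by at most $r$ of them.
\end{proof}

\subsection{Lower bounds on the fill}

\begin{theorem}\label{thfill}
Suppose that a $k$-universal $(r,m)$-preprocessor exists, where $r\ge k$. Write $L=\lfloor r/k\rfloor$, $\Delta=(L+1)k-r$, and $D=m/n$. Then

(i) $m\ge\frac n{12}(n\Delta/k^2)^{1/L}$, and in particular $m\ge\frac n{12}(n/k)^{1/L}$ if $r=kL$;

(ii) $(100rD)^{12D}\ge n$.
\end{theorem}

\begin{proof}
Take unit weights outside $K$. By averaging, fix a matrix $P$ for which $C$ is nonsingular with probability at least $1/2$. Nonsingularity requires row $\pi(1)$ of $P$ to be nonzero, so $D\ge1/2$.

(i) Give a path of length $\ell$ the value $\max\{0,L+1-\ell\}$. If $C$ is nonsingular, then the $k$ paths of Lemma \ref{lepaths} have total value at least $\Delta$. By Markov's inequality,
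$$\frac12\le\frac{k^2}{n\Delta}\sum_{\ell=1}^L(L+1-\ell)(3D)^\ell\le\frac{k^2}{n\Delta}(6D)^L,$$
which proves part (i).

(ii) Write $b=100rD$ and $s=\lceil6D\rceil$, so that $s+2\le12D$. Suppose for a contradiction that $b^{s+2}\le n$. Choose $t\in\{b,b^2,\dots,b^s\}$ such that the rows having more than $t$ but at most $bt$ nonzero entries hold at most $m/s\le n/6$ nonzero entries in all. Call these rows {\em middle}, the sparser rows {\em short}, and the denser rows {\em long}. By Lemma \ref{lecover}, there are at most $m/(bt)$ long rows, and the short rows are supported on a set $J$ of at most $rt$ columns.

The row of vertex 1 is short except with probability $D/t\le0.01$. Suppose that it is short and that $C$ is nonsingular. Follow a path from vertex 1 until it ends or meets a vertex with a long row. Keep the part after the last earlier vertex with a short row. We obtain distinct vertices $i_0,\dots,i_\ell$, with $\ell\ge0$, joined by nonzero entries of $\widetilde P$. The column of $i_0$ lies in $J$, the rows of $i_0,\dots,i_{\ell-1}$ are middle, and $i_\ell$ has a long row or lies in $K$.

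Counting as in Lemma \ref{lepaths}, the expected number of such sequences is at most
$$\sum_{\ell\ge0}rt\Big(\frac n6\Big)^\ell\Big(\frac m{bt}+k\Big)\Big(\frac3n\Big)^{\ell+1}=6\Big(\frac{rD}b+\frac{rkt}n\Big)\le0.12,$$
because $rkt/n\le r^2/b^2\le0.01$. Thus $C$ is nonsingular with probability at most $0.13$, a contradiction.
\end{proof}

Theorem \ref{thrank} and part (i) give the following result.

\begin{corollary}
For fixed $r\ge k$, the least fill of a $k$-universal preprocessor of rank at most $r$ is $\Theta(n^{1+1/\lfloor r/k\rfloor})$. For $r=kL\le n/200$ it equals $n(n/k)^{1/L}$ up to a factor of $O(L\ln^2(2r))$.
\end{corollary}

\section{Can We Decrease the Condition Number?}\label{scond}

Throughout this section $L\ge2$, $r\ge k$, and $0<\sigma\le1/2$.

A sparse matrix of low rank is block triangular after reordering, and every path must cross all the cuts between its blocks. We give weights of order $\sigma$ to a small random set of vertices. This set misses the few vertices at which the cuts can be crossed, but it meets every diagonal block many times. We show that each block then contributes a factor of $\sigma$ to a Schur complement of $C$.

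\subsection{The basic theorem}

\begin{definition}\label{defstair}
Let $H\ge1$, $b\ge(100rL)^5H^2$, and $b^L\le nH$. Write $\beta_\ell=nH/b^\ell$ and $\gamma_\ell=b^\ell$ for $0<\ell<L$. An $n\times n$ matrix is an {\em $(H,b)$-staircase} if, for each such $\ell$, its nonzero entries can be covered by at most $\beta_\ell/2$ rows together with at most $\gamma_\ell/2$ columns.
\end{definition}

We specify the weights of Section \ref{shard} as follows. Declare each vertex outside $K$ {\em light} with probability $\eta=1/(100HL)$. Draw the weights of the light vertices uniformly from $[\sigma,2\sigma]$, and the other nonzero weights uniformly from $[1/2,1]$. All these choices are independent. The resulting input lies in $\mathcal A(k,\sigma)$, and its distribution depends only on $n$, $k$, $\sigma$, $H$, and $L$.

For a fixed matrix $P$ of rank at most $r$, write $P_{st}=x_s^Ty_t$ with $x_s,y_t\in\mathbb R^r$. Set $u_i=x_{\pi(i)}$ and $v_i=y_{\chi(i)}$, so that $\widetilde P_{ij}=u_i^Tv_j$.

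\begin{theorem}\label{thbasic}
Let $P$ be a fixed $(H,b)$-staircase of rank at most $r$. For the above random input, with probability at least $0.9$,
$$\kappa(A+P)\ge(100rL)^{-7L}H^{1-L}\sigma^{-L}.$$
\end{theorem}

\begin{proof}
{\em Step 1: the block structure.}
Replace the $\ell$th covering row set by the union of those with indices $\ge\ell$, and the $\ell$th covering column set by the union of those with indices $\le\ell$. The sets become nested, and their sizes are at most $\beta_\ell$ and $\gamma_\ell$. Renumbering rows and columns does not change the distribution of $A$. So we may assume that $P_{st}=0$ whenever $s>\beta_\ell$ and $t>\gamma_\ell$ for some $0<\ell<L$.

Set $\beta_0=\gamma_L=n$ and $\beta_L=\gamma_0=0$. For $\ell=1,\dots,L$, the rows in $(\beta_\ell,\beta_{\ell-1}]$ and the columns in $(\gamma_{\ell-1},\gamma_\ell]$ have {\em class} $\ell$. There are at least $\beta_{\ell-1}/2$ such rows and $\gamma_\ell/2$ such columns. A row of class at most $\ell$ vanishes in all columns of class greater than $\ell$.

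The {\em type} of a vertex is the pair formed by its row class and its column class. Let $S_\ell$ be the set of vertices of type $(\ell+1,\ell)$ for $0<\ell<L$, and let $S_0=S_L=K$. Let $F_\ell$ be the set of light vertices of type $(\ell,\ell)$. Write $h_1=h_L=1$ and $h_\ell=H$ for $1<\ell<L$. Each of the following properties fails with probability at most $0.01$.

\begin{enumerate}
\item[(a)] All vertices of $K$ have type $(1,L)$, and no vertex has a row class that exceeds its column class by 2 or more.
\item[(b)] $|S_1|+\dots+|S_{L-1}|\le100H(L-1)$.
\item[(c)] No vertex of any set $S_\ell$ is light.
\item[(d)] At most $n/2$ vertices are light.
\item[(e)] $|F_\ell|\ge bh_\ell/(1600HL)$ for $\ell=1,\dots,L$.
\end{enumerate}

Indeed, $\beta_1,\gamma_{L-1}\le nH/b$ and $\beta_{\ell+1}\gamma_\ell/n\le H/b$, so (a) fails with probability at most $(2k+L)H/b$. Markov's inequality gives (b), (c), and (d), since $\mathbb E|S_\ell|\le\beta_\ell\gamma_\ell/n=H$ for $0<\ell<L$. Finally,
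$$\mathbb E|F_\ell|\ge\frac{\eta\beta_{\ell-1}\gamma_\ell}{8n}\ge\frac{bh_\ell}{800HL}\ge10^7L .$$
The events $i\in F_\ell$ are pairwise nonpositively correlated. So the variance of $|F_\ell|$ is at most its mean, and Chebyshev's inequality gives (e). From now on we assume (a)--(e).

\medskip
{\em Step 2: factorization of a Schur complement.}
For a set $\Lambda$ of vertices outside $K$, write
$$\Gamma(\Lambda)=\Big(I_r+\sum_{f\in\Lambda}a_f^{-1}v_fu_f^T\Big)^{-1}.$$
These inverses exist almost surely, because the determinants are polynomials in the variables $a_f^{-1}$ with constant term 1. Let $\Lambda_\ell$ consist of the vertices outside $K$ of row class at most $\ell$, and write $\Gamma_\ell=\Gamma(\Lambda_\ell)$. By the Sherman--Morrison--Woodbury formula, the Schur complement of $\widetilde C[K^c,K^c]$ in $\widetilde C$ is
$$Z=(u_i^T\Gamma_Lv_j)_{i,j\in K}.$$

Let $0<\ell<L$ and $i\in S_{\ell-1}$, so that $i$ has row class $\ell$. The span of the vectors $x_s$ of the rows of class at most $\ell$ is invariant under $\Gamma_\ell^{-T}$, and hence under $\Gamma_\ell^T$. It follows that $u_i^T\Gamma_\ell v_f=0$ whenever $f$ has column class greater than $\ell$. For $j\in K$, the resolvent identity gives
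$$u_i^T\Gamma_Lv_j=u_i^T\Gamma_\ell v_j-\sum_{f\in\Lambda_L\setminus\Lambda_\ell}(u_i^T\Gamma_\ell v_f)\,a_f^{-1}\,(u_f^T\Gamma_Lv_j).$$
By (a), the first term on the right vanishes, and only the vertices $f\in S_\ell$ contribute to the sum. Apply this for $\ell=1,\dots,L-1$ and obtain
\begin{equation}\label{eqfact}
Z=\pm T_1D_1^{-1}T_2D_2^{-1}\cdots D_{L-1}^{-1}T_L,
\end{equation}
where $T_\ell=(u_i^T\Gamma_\ell v_j)_{i\in S_{\ell-1},\,j\in S_\ell}$ and $D_\ell=\diag(a_f)_{f\in S_\ell}$. By (c), the diagonal entries of $D_\ell$ are at least $1/2$. It remains to show that every entry of every matrix $T_\ell$ has order at most $\sigma$.

\medskip
{\em Step 3: reduction to light vertices.}
Condition on the types of all vertices and on the set of light vertices. These data determine (a)--(e). Fix $1\le\ell\le L$, $i\in S_{\ell-1}$, and $j\in S_\ell$. Neither $i$ nor $j$ lies in $F_\ell$.

The rows of $i$ and of the vertices of $F_\ell$ form a uniform sample without replacement from row class $\ell$. The columns of $j$ and of the vertices of $F_\ell$ form an independent sample of the same kind from column class $\ell$. Hence the $r\times r$ matrices
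$$u_iv_j^T\quad{\rm and}\quad u_fv_f^T\quad(f\in F_\ell)$$
are exchangeable. Apply part (ii) of Lemma \ref{levol}. Except with probability $r^2/|F_\ell|$, the first matrix is a linear combination of the others with coefficients of total absolute value at most $r^2$.

By (b), we have $|S_{\ell-1}|\,|S_\ell|\le10^4rL^2Hh_\ell$. By (e), the total failure probability over all $\ell$, $i$, and $j$ is therefore at most $1.6\cdot10^7r^3L^4H^2/b\le0.01$.

Apply part (i) of Lemma \ref{levol} to the matrices $u_fv_f^T$, $f\in F_\ell$, and let $F_\ell^*\subseteq F_\ell$ be the resulting set of at most $r^2$ vertices. Each matrix $u_iv_j^T$ is then a combination of the matrices $u_fv_f^T$, $f\in F_\ell^*$, with coefficients of total absolute value at most $r^4$. Since $u^T\Gamma_\ell v$ is linear in $uv^T$,
\begin{equation}\label{eqspan}
|u_i^T\Gamma_\ell v_j|\le r^4\max_{f\in F_\ell^*}|u_f^T\Gamma_\ell v_f|,
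\end{equation}
where an empty maximum is 0.

\medskip
{\em Step 4: averaging over a light weight.}
Condition also on $\pi$ and $\chi$. This fixes the sets $F_\ell^*$ and leaves the weights random. For $f\in F_\ell^*$, the number $z=u_f^T\Gamma(\Lambda_\ell\setminus f)v_f$ is independent of $a_f$. The Sherman--Morrison formula gives
$$u_f^T\Gamma_\ell v_f=\frac{a_fz}{a_f+z}=a_f-\frac{a_f^2}{a_f+z}.$$
Since $a_f$ is uniform on $[\sigma,2\sigma]$, we have $|a_f+z|\ge\sigma/(200r^2L)$ except with probability $1/(100r^2L)$. There are at most $r^2L$ vertices $f$ to consider. Except with probability $0.01$, all of them satisfy $|u_f^T\Gamma_\ell v_f|\le802r^2L\sigma$. By (\ref{eqspan}), all entries of the matrices $T_\ell$ then have absolute value at most $802r^6L\sigma$.

\medskip
{\em Step 5: conclusion.}
By (b) and the inequality between the arithmetic and geometric means, $\prod_{0<\ell<L}2|S_\ell|\le(200H)^{L-1}$. So (\ref{eqfact}) implies that
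$$\|Z\|\le k\,(802r^6L\sigma)^L(200H)^{L-1}.$$
If $C$ is nonsingular, then $Z^{-1}$ is a submatrix of $\widetilde C^{-1}$, and so $\|C^{-1}\|\ge1/\|Z\|$. By (d) and the bound $n\ge b$, more than $r$ weights are at least $1/2$. Since $\rank(P)\le r$, it follows that $\|C\|\ge\sigma_{r+1}(A)\ge1/2$. These bounds give the claimed estimate. The excluded events have total probability at most $0.07$.
\end{proof}

\subsection{Preprocessors of optimal fill}

We now show that the exponent $L$ in Theorem \ref{thupper} is exact. The point is that a successful preprocessor of optimal fill must be a staircase with bounded $H$.

\begin{theorem}\label{thsharp}
Fix $k\ge1$, $L\ge2$, and $M\ge1$. There are $c_0>0$ and $n_0$, depending only on $k$, $L$, and $M$, with the following property. For $n\ge n_0$, $0<\sigma\le1/2$, and every $(kL,Mn^{1+1/L})$-preprocessor $P$, some matrix $A\in\mathcal A(k,\sigma)$ satisfies
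$$\mathbb P\{\kappa(A+P)\ge c_0\sigma^{-L}\}\ge0.9.$$
\end{theorem}

\begin{proof}
Write $r=kL$, $\nu=n^{1/L}$, and $m=Mn\nu$. Implied constants depend only on $k$, $L$, and $M$. Fix $P$, and let $\mathcal E$ be the event that $\det\widetilde P[S,S]\ne0$ for some $S\supseteq K$. This event does not involve the weights. If $\mathbb P(\mathcal E)\le0.1$, then $C$ is singular with probability at least $0.9$ for any choice of weights, by Lemma \ref{lepaths}. So assume that $\mathbb P(\mathcal E)>0.1$.

Such a set with $|S|<r$ gives a path of length less than $L$. By Lemma \ref{lepaths}, this has probability $O(\nu^{L-1}/n)=O(1/\nu)$. Hence, for large $n$, the following holds with probability at least $1/20$:
\begin{equation}\label{eqbases}
\text{for some }S\supseteq K,\text{ both }(u_i)_{i\in S}\text{ and }(v_i)_{i\in S}\text{ are bases of }\mathbb R^r.
\end{equation}

For $0\le d<r$, let $\alpha(d)$ be the minimum, over all $d$-dimensional subspaces of $\mathbb R^r$, of the number of rows $s$ whose vectors $x_s$ lie outside the subspace. Define $\alpha'(d)$ likewise for the columns. These integers are positive by (\ref{eqbases}). We claim that
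\begin{align}
\alpha(k-1),\ \alpha'(k-1)&\ge n/(20k),\label{eqa}\\
\alpha(d+k)\,\alpha'(r-1-d)&\ge n/(60k)\qquad(0\le d<r-k),\label{eqb}\\
\alpha(d)\,\alpha'(r-1-d)&\le rm\qquad\qquad\ (0\le d<r).\label{eqc}
\end{align}

Under (\ref{eqbases}), one of $u_1,\dots,u_k$ lies outside any given subspace of dimension $k-1$. For an optimal subspace this has probability at most $k\alpha(k-1)/n$. The same holds for the columns, and (\ref{eqa}) follows.

For (\ref{eqb}), mark the $\alpha=\alpha(d+k)$ rows and the $\alpha'=\alpha'(r-1-d)$ columns that lie outside optimal subspaces. Under (\ref{eqbases}), the set $S$ has at least $r-d-k$ vertices with a marked row and at least $d+1$ with a marked column. Since $|S\setminus K|=r-k$, either a vertex of $K$ has a mark or some vertex has both marks. This has probability at most $(k\alpha+k\alpha'+\alpha\alpha')/n\le3k\alpha\alpha'/n$, which proves (\ref{eqb}).

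For (\ref{eqc}), consider the rows with fewer than $\alpha'(r-1-d)/r$ nonzero entries. Suppose that $d+1$ of their vectors were independent. Then fewer than $\alpha'(r-1-d)$ columns would have vectors outside their orthogonal complement, which has dimension $r-1-d$. This contradicts the definition of $\alpha'$. So these vectors lie in a subspace of dimension $d$. Hence at least $\alpha(d)$ rows have at least $\alpha'(r-1-d)/r$ nonzero entries each, which proves (\ref{eqc}).

Dividing (\ref{eqb}) by (\ref{eqc}) gives $\alpha(d+k)=\Omega(\alpha(d)/\nu)$. Equations (\ref{eqa}) and (\ref{eqc}) give $\alpha(k-1)=\Omega(n)$ and $\alpha(r-k)=O(\nu)$. Iterate upward from the first of these two bounds and downward from the second, and obtain
$$\alpha(\ell k-1)=\Omega(\nu^{L-\ell+1}),\qquad\alpha(\ell k)=O(\nu^{L-\ell})\qquad(0<\ell<L).$$

Fix $\ell$ and a subspace $\mathcal U$ that attains $\alpha(\ell k)$. For large $n$, fewer than $\alpha(\ell k-1)/2$ rows have vectors outside $\mathcal U$. At most $\alpha(\ell k-1)/2$ rows have more than $t=2m/\alpha(\ell k-1)=O(\nu^\ell)$ nonzero entries. So the vectors of the remaining rows lie in no subspace of dimension $\ell k-1$, and therefore they span $\mathcal U$. It follows that all rows with vectors in $\mathcal U$ are supported on a common set of at most $rt$ columns.

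Thus, for a constant $M'\ge1$ and every $0<\ell<L$, the nonzero entries of $P$ are covered by at most $M'\nu^{L-\ell}$ rows and $M'\nu^\ell$ columns. For large $n$, the matrix $P$ is therefore an $(H,b)$-staircase with $H=(2M')^L$ and $b=2M'\nu$. These parameters do not depend on $P$. Apply Theorem \ref{thbasic}, and average over $P$.
\end{proof}

\subsection{Extension to preprocessors of larger rank}

\begin{theorem}\label{thgen}
Let $L\ge2$, $r\ge k$, $m\ge n$, $0<\sigma\le1/2$, and
$$(100rL)^{8L}(m/n)^{2L-1}\le n.$$
Then, for every $(r,m)$-preprocessor $P$, some matrix $A\in\mathcal A(k,\sigma)$ satisfies
$$\mathbb P\{\kappa(A+P)\ge\sigma^{-L}/n\}\ge0.9.$$
\end{theorem}

\begin{proof}
Set $H=4rm/n$ and $b=(100rL)^5H^2$. The hypothesis implies both $b^L\le nH$ and $(100rL)^{7L}H^{L-1}\le n$. Lemma \ref{lecover}, with $t=b^\ell/(2r)$, shows that every realization of $P$ is an $(H,b)$-staircase. Apply Theorem \ref{thbasic}, and average over $P$.
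\end{proof}

\begin{corollary}\label{coreg}
Let $n$ be large, $r\ge k$, and $0<\sigma\le1/2$. Each of the following bounds holds with probability at least $0.9$.

(i) Fix $L\ge4$. Every preprocessor with $r=n^{o(1)}$ and $m=O(n^{1+1/L})$ yields $\kappa(C)\ge\sigma^{-\lfloor L/2\rfloor}/n$ on some input in $\mathcal A(k,\sigma)$.

(ii) Every preprocessor with $r\le\log^{O(1)}n$ and $m\le n\log^{O(1)}n$ yields
$$\kappa(C)\ge\sigma^{-\Omega(\log n/\log\log n)}/n$$
on some input in $\mathcal A(k,\sigma)$.

(iii) For $k\le\log^{O(1)}n$, some preprocessor of rank $\log^{O(1)}n$ and fill $n\log^{O(1)}n$ yields
$$\kappa(C)\le n^{O(1)}\sigma^{-O(\log n/\log\log n)}$$
on every input in $\mathcal A(k,\sigma)$.
\end{corollary}

\begin{proof}
We may assume that $m\ge n$. For part (i), apply Theorem \ref{thgen} with $\lfloor L/2\rfloor$ in place of $L$. For part (ii), apply it with $L=\lfloor\epsilon\ln n/\ln\ln n\rfloor$, where $\epsilon>0$ is small in terms of the polylogarithmic exponents. For part (iii), apply Theorem \ref{thupper} with $L=\lceil\ln n/\ln\ln n\rceil$ and $\delta=0.1$.
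\end{proof}

\begin{remark}
Take $k=1$ and $\sigma=1/n$. Appending one Gaussian column adds $n$ entries and is likely to give a polynomial condition number. By part (ii), every additive preprocessor of polylogarithmic rank and nearly linear fill is likely to give condition number $n^{\Omega(\log n/\log\log n)}$ on some input.
\end{remark}

\bigskip
{\Large\bf\em PART III: Summary}

\section{Conclusions}\label{sconc}

For fixed nullity $k$ and rank $kL$, the optimal fill of a universal additive preprocessor is $\Theta(n^{1+1/L})$. For $L\ge2$, the optimal exponent of $1/\sigma$ at that fill is exactly $L$. One layered construction attains both. So the average-case guarantees of \cite{PZ14} cannot be extended to all inputs for preprocessors of very small rank and fill, and augmentation has a provable advantage for sparse matrices.

Three gaps remain. Theorems \ref{thupper} and \ref{thsharp} match in the exponent of $1/\sigma$ but differ by a factor of order $n$. For rank $n^{o(1)}$ and fill $O(n^{1+1/L})$, we have located that exponent only between $\lfloor L/2\rfloor$ and $L$. For growing $k$, our condition estimate uses about $k$ times more fill than the preprocessor of Theorem \ref{thrank}, for which we have proved only nonsingularity.

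\bigskip
{\bf\LARGE Appendix}
\appendix

\section{Three Auxiliary Lemmas}

\begin{lemma}\label{legauss}
Let $G$ be a Gaussian matrix with $k$ columns, and let $F=G^TM+M_0$ for fixed matrices $M$ and $M_0$. If $\gamma^2=\sum_{i\ge k}\sigma_i(M)^2>0$, then
$$\mathbb E\,\sigma_k(F)^{-1/2}\le3k\gamma^{-1/2}.$$
\end{lemma}

\begin{proof}
Let $d_j$ be the distance from row $j$ of $F$ to the span of its other rows. Condition on those rows, and let $\Pi$ be the orthogonal projector onto the complement of their span. It has corank at most $k-1$, so $\|M\Pi\|_F\ge\gamma$ by the Eckart--Young theorem.

By the SVD of $M\Pi$, we have $d_j^2\ge\sum_is_i^2(g_i+t_i)^2$, where $\sum_is_i^2\ge\gamma^2$, the $g_i$ are standard normal, and the $t_i$ are fixed. For every real $t$, it holds that $\mathbb E|g_i+t|^{-1/2}\le1+4/\sqrt{2\pi}<3$. Convexity of $x^{-1/4}$ now gives $\mathbb E\,d_j^{-1/2}\le3\gamma^{-1/2}$.

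In particular $F$ has rank $k$ almost surely. Finally, $\sigma_k(F)^{-2}\le\|F^+\|_F^2=\sum_jd_j^{-2}$, and so $\sigma_k(F)^{-1/2}\le\sum_jd_j^{-1/2}$.
\end{proof}

\begin{lemma}\label{lesample}
Let an $n\times n$ matrix $M$ have at least $n/2$ singular values that are at least 1. Form sets $J$ and $R$ by including each index independently with probability $q$ and $p$, respectively, where $pqn=\lambda\ge16k$. Then, with probability at least $1-2e^{-\lambda/32}$,
$$\sum_{i\ge k}\sigma_i(M[J,R])^2\ge\lambda/16.$$
\end{lemma}

\begin{proof}
Write $\phi(M)=\sum_i\min\{1,\sigma_i(M)^2\}$. Obtain $Q$ from $MM^T$ by lowering its eigenvalues above 1 to 1. Then $O\preceq Q\preceq I$, $Q\preceq MM^T$, and $Q$ has trace $\phi(M)$. Passing to principal submatrices gives $\phi(M[J,:])\ge\sum_{i\in J}Q_{ii}$. By Chernoff's bound, this sum is at least $q\phi(M)/2$ except with probability $e^{-q\phi(M)/8}$.

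Thus $\phi(M[J,:])\ge qn/4$ except with probability $e^{-\lambda/16}$. The same argument for the columns then gives $\phi(M[J,R])\ge\lambda/8$ except with probability $e^{-\lambda/32}$. The first $k-1$ terms of this sum contribute less than $\lambda/16$.
\end{proof}

\begin{lemma}\label{levol}
(i) Every finite family in $\mathbb R^d$ has a subfamily of at most $d$ members such that each member of the family is a linear combination of these with coefficients in $[-1,1]$.

(ii) Let $w_0,\dots,w_N$ be exchangeable random vectors in $\mathbb R^d$. Except with probability $d/(N+1)$, the vector $w_0$ is a linear combination of the others with coefficients of total absolute value at most $d$.
\end{lemma}

\begin{proof}
For part (i), choose from the family a basis of its span that has maximal volume, and apply Cramer's rule. By part (i), at most $d$ of the vectors $w_0,\dots,w_N$ fail to be such a combination of the others. By exchangeability, all the vectors fail with the same probability, which gives part (ii).
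\end{proof}

\begin{thebibliography}{CDDR26}

\bibitem[AM93]{AM93}
M. Aizenman, S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, {\em Comm. Math. Phys.}, {\bf 157}, 245--278, 1993.

\bibitem[B26]{B26}
L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, D. P. Woodruff, Optimal injectivity of the SparseStack, arXiv:2611.12867, 2026.

\bibitem[CDDR26]{CDDR26}
S. Chenakkod, M. Derezi\'nski, X. Dong, M. Rudelson, Well-conditioned oblivious perturbations in linear space, arXiv:2604.23193, 2026.

\bibitem[GT01]{GT01}
S. A. Goreinov, E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, {\em Contemp. Math.}, {\bf 280}, 47--51, 2001.

\bibitem[GW01]{GW01}
B. G\"artner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, {\em Discrete Comput. Geom.}, {\bf 25}, 569--590, 2001.

\bibitem[PIMR10]{PIMR10}
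V. Y. Pan, D. Ivolgin, B. Murphy, R. E. Rosholt, Y. Tang, X. Yan, Additive preconditioning for matrix computations, {\em Linear Algebra Appl.}, {\bf 432}, 1070--1089, 2010.

\bibitem[PZ14]{PZ14}
V. Y. Pan, L. Zhao, New studies of randomized augmentation and additive preprocessing, arXiv:1412.5864, 2014.

\bibitem[SGG14]{SGG14}
J. Sifuentes, Z. Gimbutas, L. Greengard, Randomized methods for rank-deficient linear systems, arXiv:1401.3068, 2014.

\bibitem[SS20]{SS20}
R. Shah, S. Silwal, Smoothed analysis of the condition number under low-rank perturbations, arXiv:2009.01986, 2020.

\bibitem[SSZ24]{SSZ24}
R. Shah, N. Srivastava, E. Zeng, Sparse pseudospectral shattering, arXiv:2411.19926, 2024.

\bibitem[TV08]{TV08}
T. Tao, V. Vu, Random matrices: the circular law, {\em Commun. Contemp. Math.}, {\bf 10}, 261--307, 2008.

\bibitem[TVK10]{TVK10}
T. Tao, V. Vu, with an appendix by M. Krishnapur, Random matrices: universality of ESDs and the circular law, {\em Ann. Probab.}, {\bf 38}, 2023--2065, 2010.

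\end{thebibliography}

\end{document}
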